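# Personalized Evidence Selection Has Approximation Threshold Θ(√k) under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized review summarizer picks at most $k$ of a product's $n$ review sentences, rewarding relevance and penalizing overlap. The PREFER framework of Roy, Capponi and Goyal measures overlap by the positive part of cosine similarity and selects sentences heuristically. Its regret bound covers only the preference update. We determine how strong a guarantee the selection step can have, for any fixed relevance weight $\lambda\in(0,1)$ and fixed preference floor $\delta>0$.

One pass over the sentences achieves approximation ratio $O(\sqrt k)$. Under the randomized Exponential Time Hypothesis (ETH), there is a constant $c>0$ such that no polynomial-time algorithm achieves ratio $c\sqrt k$, even for a known user. Under randomized Gap-ETH, the optimal running time for ratio $\alpha$ is $\exp(\Theta(k\log^2 n/\alpha^2))$ whenever $n\ge k^{1/c}$ and $\log n\le\alpha\le c\sqrt k$, subject to a mild regularity condition on $n(k)$ and $\alpha(k)$. Both extractors used in PREFER have worst-case ratio $\Omega(k)$.

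## 1 Introduction

A popular product can have far more reviews than a shopper will read, so a summarizer must choose what to show. PREFER [19] divides this task in two. A learner estimates the user's preferences over latent aspects. An extractor then looks for sentences with high total relevance and low total pairwise redundancy.

Only the first part has a guarantee. Roy, Capponi and Goyal bound the learner's regret on a surrogate loss, and note that this bound does not address the optimality of the summaries. They state an exact selection objective, but replace it in practice with Maximal Marginal Relevance (MMR) or a Gumbel-perturbed variant. This leaves a basic question: *how close to its own selection objective can any efficient system come?*

The answer depends on two choices made in PREFER. Every preference coordinate is at least $\delta$, so sentence relevances are comparable. Redundancy is the *rectified* cosine $\max\{0,\cos\}$, which retains enough Euclidean structure to help an algorithm but need not be positive semidefinite.

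We make three contributions, with $\lambda$ and $\delta$ fixed throughout. First, we locate the polynomial-time threshold up to a constant factor under randomized ETH: ratio $C\sqrt k$ takes one pass, while ratio $c\sqrt k$ is unattainable. Second, under randomized Gap-ETH, we determine the time needed to beat the threshold, up to a constant in the exponent, for $n\ge k^{1/c}$ and ratios down to $\log n$. Third, we show that MMR and its Gumbel variant can lose a factor $\Omega(k)$, which is the same order as returning a single sentence.

## 2 Related Work

MMR is due to Carbonell and Goldstein [5]. McDonald [18] formulated summarization as relevance minus pairwise redundancy and proved NP-hardness. Lin and Bilmes [15] and Chen and Kuhnle [8] analyze greedy selection for graph-cut objectives, in which relevance is built from the same similarities as redundancy. If distances are rewarded instead, there are constant-factor algorithms [4] and, for negative-type distances, an approximation scheme [6]. That change adds a term of order $k^2$ to the objective, so *these ratios do not transfer to a redundancy penalty*.

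For vector retrieval, a sum-vector formulation is NP-complete [20], and Lu and Sidiropoulos [16] give a tight continuous relaxation of a binary quadratic program with signed cosines. With an arbitrary redundancy matrix, our problem encodes independent set. That problem is nearly linearly hard to approximate [13], and its time–approximation trade-off is nearly settled [7]. Those instances cannot be realized by cosines with the same gap, as Theorem 1 shows. *For rectified cosines, we know of no earlier ratio better than the trivial $O(k)$ and no earlier inapproximability factor.*

Our reduction starts from the standard use of partial assignments to random sets of clauses [1, 11]. Çivril and Magdon-Ismail [9] represent consistent labels by orthogonal vectors for the maximum-volume problem. We also use the Naimark complement from frame theory, and signed incidence vectors resembling those in Steiner frames [12]. Our slower algorithm adapts the exhaustive sampling of Arora, Karger and Karpinski [2]. *The new ingredient is an encoding of disagreements as small cosines, together with an analysis that loses only a constant factor.*

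## 3 Problem Setup

*Products and users.* We use the model of [19]. Sentence $i\in[n]$ has an embedding, normalized to a unit vector $s_i\in\mathbb R^m$, an aspect distribution $\phi_i\in\Delta^{K-1}$, and a length $0<\ell_i\le L$. The profile $w$ lies in the truncated simplex $\Delta_\delta^{K-1}$, meaning that all its coordinates are at least $\delta$.

*Selection objective.* A nonempty set $S$ is feasible if $|S|\le k$ and $\sum_{i\in S}\ell_i\le L$. Let $\kappa_{ij}=\max\{0,\langle s_i,s_j\rangle\}$ for $i\ne j$, and let $\kappa_{ii}=0$. The objective of [19, Section 4.2] is

$$J(S)=\lambda\sum_{i\in S}\langle w,\phi_i\rangle-(1-\lambda)\sum_{i<j\in S}\kappa_{ij}.$$

Write OPT for its maximum over feasible sets. An algorithm has *ratio $\alpha$* if, with probability at least $2/3$, it returns a feasible set with $J(S)\ge\mathrm{OPT}/\alpha$. We often rescale:

$$F(S)=\frac{J(S)}{1-\lambda}=\sum_{i\in S}a_i-\sum_{i<j\in S}\kappa_{ij},\qquad a:=\frac{\lambda\delta}{1-\lambda}\le a_i\le A:=\frac{\lambda}{1-\lambda}.$$

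Call a set $O$ *lean* if $\sum_{j\in O}\kappa_{ij}\le A$ for every $i\in O$. Optimal sets are lean (Lemma 7). Put $b=2(1+A)$.

*Conventions.* We fix $K\ge2$, $\lambda\in(0,1)$ and $\delta\in(0,1/K)$. Constants may depend on these and on the constants in the hypotheses below. Logarithms are natural. Inputs are rational, cosines are given by their Gram matrix, and running times omit factors polynomial in the input length. Our lower bounds apply even to algorithms that need only work for all sufficiently large $k$.

*Complexity hypotheses.* An instance of $(\varepsilon,B)$-Gap-3SAT is a 3-CNF formula with $M$ clauses in which each variable occurs in at most $B$ clauses. The task is to distinguish satisfiable formulas from those for which every assignment violates at least $\varepsilon M$ clauses. For some constants $\varepsilon,B$, 3SAT with $M_0$ clauses reduces to this problem in polynomial time, with $M=O(M_0\log^{O(1)}M_0)$ [10; 11, Theorem 6].

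Randomized ETH states that, for some $\gamma>0$, no bounded-error algorithm solves 3SAT in time $O(2^{\gamma M_0})$. Randomized Gap-ETH states that, for some $\gamma,\varepsilon,B>0$, none solves $(\varepsilon,B)$-Gap-3SAT in time $O(2^{\gamma M})$. These are the bounded-error forms of [11, Conjectures 5 and 7].

## 4 The √k Threshold: Our Results

We give the algorithms first, followed by corpora that show their optimality. The proofs are in Appendices A and B.

### 4.1 One-Pass Evidence Selection

Scan the sentences from shortest to longest, starting with $S=\varnothing$. Add sentence $j$ if the result is feasible and the true marginal gain $a_j-\sum_{i\in S}\kappa_{ij}$ is at least $a/2$.

**Theorem 1.** *This rule evaluates at most $nk$ similarities and has ratio $O(\sqrt{\min\{k,m\}})$.*

The rule therefore needs no more similarity evaluations, in order, than cached MMR. Its analysis rests on a Bessel inequality: any sentence has total similarity $O(\sqrt k)$ to an optimal set.

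### 4.2 Evidence Selection with More Time

**Theorem 2.** *There is a constant $C$ such that, for every $\alpha\ge C$, a deterministic algorithm achieves ratio $\alpha$ in time*

$$n^{O\left(1+\frac k\alpha\min\left\{1,\frac{\log n}{\alpha}\right\}\right)}.$$

*If all cosines in the corpus are nonnegative, ratio $C$ is achievable in polynomial time.*

The algorithm guesses a small sample of an optimal set, uses it to estimate each sentence's redundancy, and solves a linear program. The last assertion follows from a routine convex relaxation. It indicates that hard corpora must exploit the rectification of negative cosines.

### 4.3 Hard Review Corpora

Take a formula with $M$ clauses and integers $k,q$, and put $r=\lceil k/M\rceil$. We build a corpus in three steps.

(i) *Groups and labels.* For each group $i\in[k]$, form a set $\mathcal C_i$ by including each clause independently with probability $q/M$. Let $X_i$ be the variables in these clauses. A *label* of group $i$ is an assignment $\sigma:X_i\to\{0,1\}$ that satisfies $\mathcal C_i$.

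(ii) *Signs and complements.* Draw independent uniform vectors $g_{i,x}\in\{\pm1\}^r$. Let $H$ be the matrix with rows $\sum_{x\in X_i}e_x\otimes g_{i,x}$. Put $\Lambda=C_1qr$ for an integer constant $C_1\ge12$. Abort if some $|\mathcal C_i|>2q$ or if $\|H\|^2>\Lambda$. Otherwise choose $y_1,\dots,y_k\in\mathbb R^k$ with Gram matrix $\Lambda I-HH^\top$.

(iii) *Sentences.* For each group $i$ and each of its labels $\sigma$, create

$$s_{i,\sigma}=\Lambda^{-1/2}\Big(\sum_{x\in X_i}e_{x,\sigma(x)}\otimes g_{i,x},\ \ y_i\Big),$$

where the $e_{x,0}$ and $e_{x,1}$ are orthonormal.

These are unit vectors. For $i\ne j$, the complements cancel the contribution of every variable on which the labels agree:

$$\langle s_{i,\sigma},s_{j,\sigma'}\rangle=-\frac{Z_{ij}(\sigma,\sigma')}{\Lambda},\qquad Z_{ij}(\sigma,\sigma')=\sum_{\substack{x\in X_i\cap X_j\\ \sigma(x)\ne\sigma'(x)}}\langle g_{i,x},g_{j,x}\rangle. \tag{1}$$

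Within one group,

$$\langle s_{i,\sigma},s_{i,\sigma'}\rangle=1-\frac{r\,|\{x:\sigma(x)\ne\sigma'(x)\}|}{\Lambda}\ge\frac12. \tag{2}$$

**Theorem 3.** *For every $\varepsilon\in(0,1)$ and $B\ge1$ there are constants $C_0,C_1$ with the following property. Given an instance of $(\varepsilon,B)$-Gap-3SAT, suppose that*

$$k\ge C_0M,\qquad C_0\log k\le q\le\sqrt M/C_0. \tag{3}$$

*The construction takes time $(k2^q)^{O(1)}$. With probability at least $0.9$, it produces at most $k2^{6q}$ unit vectors in dimension at most $13k$, and:*

1. *if the formula is satisfiable, some $k$ of the vectors are pairwise orthogonal;*
2. *if every assignment violates at least $\varepsilon M$ clauses, every lean set has at most $C_0\sqrt{kM}/q$ elements.*

Informally, a set spread over $N$ groups defines a majority assignment. A typical further group must contradict that assignment on $\Omega(q)$ variables, so it disagrees with about $Nq^2/M$ members of the set. Each disagreement gives a cosine of magnitude about $1/(q\sqrt r)$. The total becomes a large constant when $N$ is a large multiple of $\sqrt{kM}/q$. The main work in Appendix B is to show that no choice of groups and labels makes the terms in (1) cancel.

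### 4.4 Lower Bounds

Call a pair of functions $n(k),\alpha(k)$ *regular* if both are computable in time $k^{O(1)}$ and $E(k):=k\log^2n(k)/\alpha(k)^2$ satisfies $E(k+1)\le2E(k)$ for large $k$.

**Theorem 4.** *There is a constant $c>0$ such that the following hold, even with unit lengths, $L=k$, $m\le13k$ and the uniform profile.*

*(a) Under randomized ETH, no polynomial-time algorithm has ratio $c\sqrt k$, even when $n\le k^{1/c}$.*

*(b) Assume randomized Gap-ETH. Let $n(k),\alpha(k)$ be regular, with $n\ge k^{1/c}$ and $\log n\le\alpha\le c\sqrt k$ for large $k$. No algorithm achieves ratio $\alpha$ on corpora of at most $n$ sentences in time $\exp(ck\log^2n/\alpha^2)$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $k^{1/2-\eta}$, for any fixed $\eta\in(0,1/2)$.*

In the range of part (b), Theorems 2 and 4 match up to the constant in the exponent. In that range, improving the ratio from $C\sqrt k$ to $c\sqrt k$ raises the cost from one pass to $n^{\Theta(\log n)}$. At $\alpha=\log n$, the cost reaches $n^{\Theta(k/\alpha)}$, which is that of plain enumeration.

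Repeated interaction does not remove the barrier.

**Corollary 5.** *Assume randomized ETH and fix $\eta>0$. No system running in time $(nT)^{O(1)}$ can guarantee, on every product shown for $T$ rounds and for every $T$, that*

$$\mathbb E\sum_{t=1}^TJ(S_t)\ge\frac{4}{c\sqrt k}\,T\cdot\mathrm{OPT}-n^{O(1)}T^{1-\eta}.$$

*This holds even for a stationary user with uniform preferences in the controlled feedback model of [19].*

## 5 Case Study: on MMR and Gumbel Extraction

PREFER sets $\phi_{i,l}\propto\exp(-\tau\|s_i-c_l\|^2)$ when the embeddings have unit norm, where $c_1,\dots,c_K$ are aspect centroids. Given the current set $S$, it scores candidate $j$ by

$$\lambda\langle w,\phi_j\rangle-(1-\lambda)\max_{i\in S}\kappa_{ij}.$$

MMR picks a candidate with the highest score. The Gumbel extractor picks with probability proportional to $e^{\beta\cdot\text{score}}$.

**Proposition 6.** *Fix $\tau>0$ and a nonuniform profile $w$. There is a constant $C'$ such that, for every $k\ge2$, some centroids and some corpus of $k^3+k$ sentences have the following properties. The optimum is at least $\lambda k/K$. Every subset of the MMR output has $J\le C'$. For every $\beta\ge0$, the best subset of the Gumbel output has expected value at most $C'$.*

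*Proof.* Assume $w_1>1/K$, and use unit lengths with $L=k$. Take orthonormal vectors $c_1,\dots,c_K,u_1,\dots,u_k,v_1,\dots,v_{k^3}$. The corpus consists of the $u_j$ and the decoys $\zeta c_1+\sqrt{1-\zeta^2}\,v_j$.

Each $u_j$ has relevance $1/K$ and is orthogonal to every other sentence. Hence $\mathrm{OPT}\ge\lambda k/K$. Two decoys have cosine $\zeta^2$, and each decoy has relevance

$$\frac1K+\Big(w_1-\frac1K\Big)\frac{e^{2\tau\zeta}-1}{e^{2\tau\zeta}+K-1}=\frac1K+\Theta(\zeta).$$

For a small $\zeta>0$ independent of $k$, every remaining decoy therefore outscores every $u_j$ at every step. MMR selects only decoys, and any $h$ decoys have value at most $\lambda h-(1-\lambda)\zeta^2\binom h2=O(1)$.

At each Gumbel step, at least $k^3-k$ decoys remain. The expected number of selected $u_j$ is thus at most $k^2/(k^3-k)\le1$, and each adds $\lambda/K$. ∎

## 6 Conclusion

For fixed $\lambda$ and $\delta$, the selection objective of PREFER can be approximated within $O(\sqrt k)$ at the cost of its present extractors, whose worst-case ratio is $\Omega(k)$. Under randomized ETH, no polynomial-time method improves on this by more than a constant factor. Under randomized Gap-ETH, our time–approximation trade-off is tight in the range of Theorem 4(b). The optimal time for ratios below $\log n$ remains open.

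## References

[1] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[2] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.

[3] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44(4), 2016.

[4] A. Borodin, A. Jain, H. C. Lee, Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. arXiv:1203.6397.

[5] J. Carbonell, J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. *SIGIR*, 1998.

[6] A. Cevallos, F. Eisenbrand, R. Zenklusen. Max-sum diversity via convex programming. arXiv:1511.07077.

[7] P. Chalermsook, B. Laekhanukit, D. Nanongkai. Independent set, induced matching, and pricing: connections and tight (subexponential time) approximation hardnesses. *FOCS*, 2013.

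[8] Y. Chen, A. Kuhnle. Curvature beyond positivity: greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

[9] A. Çivril, M. Magdon-Ismail. Exponential inapproximability of selecting a maximum volume sub-matrix. arXiv:1006.4349.

[10] I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.

[11] I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.

[12] M. Fickus, D. Mixon, J. Tremain. Steiner equiangular tight frames. *Linear Algebra Appl.*, 2012.

[13] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Math.*, 1999.

[14] M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.

[15] H. Lin, J. Bilmes. Multi-document summarization via budgeted maximization of submodular functions. *NAACL*, 2010.

[16] Q. Lu, N. Sidiropoulos. Principled and scalable diversity-aware retrieval via cardinality-constrained binary quadratic programming. arXiv:2604.02554.

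[17] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.

[18] R. McDonald. A study of global inference algorithms in multi-document summarization. *ECIR*, 2007.

[19] M. Roy, A. Capponi, V. Goyal. PREFER: personalized review summarization with online preference learning. arXiv:2605.05911.

[20] Vector retrieval with similarity and diversity: how hard is it? arXiv:2407.04573.

## A Analysis of the Selection Algorithms

### A.1 Geometry of Optimal Evidence

**Lemma 7 (Lean sets).** *An optimal set $O$ is lean and has $F(O)\le A|O|$. Each of its subsets $S$ has $F(S)\ge a|S|/2$. Moreover, every lean set $O$ and every unit vector $u$ satisfy*

$$\sum_{i\in O}\langle s_i,u\rangle^2\le b,\qquad |O|\le bm,\qquad\sum_{i,j\in O}|\langle s_i,s_j\rangle|\le b|O|.$$

*Proof.* Let $O$ be optimal. If $|O|\ge2$, deleting any $i\in O$ preserves feasibility, so $\sum_{j\in O}\kappa_{ij}\le a_i$. This inequality is trivial if $|O|=1$. The claims about optimal sets follow from $F(S)=\sum_{i\in S}(a_i-\frac12\sum_{j\in S}\kappa_{ij})$.

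Now let $G$ be the Gram matrix of a lean set, and let $G^+$ be its entrywise positive part. The row sums of $G^+$ are at most $b/2$, so $\|G^+\|\le b/2$. Split any vector as $x=x_+-x_-$. Since $G\succeq0$,

$$x^\top Gx\le2x_+^\top Gx_++2x_-^\top Gx_-\le2x_+^\top G^+x_++2x_-^\top G^+x_-\le b\|x\|^2.$$

Thus $\|\sum_{i\in O}s_is_i^\top\|=\|G\|\le b$, which is the first inequality. Taking the trace gives the second. The third follows from $\sum|G_{ij}|=2\sum G^+_{ij}-\sum G_{ij}$ and $\sum G_{ij}\ge0$. ∎

*Proof of Theorem 1.* The first sentence is accepted, and the output satisfies $F(S)\ge a|S|/2$. Let $O$ be optimal. We claim that

$$|O|\le(2+4b/a^2)|S|^2. \tag{4}$$

This is clear if $|S|=k$. Otherwise, each member of $O\setminus S$ was rejected for its length or for its marginal gain.

Suppose $o$ is the first member of $O$ rejected for length. The scanning order gives $(|S|+1)\ell_o>L$. All members of $O$ rejected for length have length at least $\ell_o$, and their total length is at most $L$. So there are at most $|S|$ of them.

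Let $O'$ be the members rejected for their marginal gain. Each has total similarity greater than $a/2$ to $S$. By Cauchy–Schwarz and Lemma 7,

$$\frac a2|O'|\le\sum_{i\in S}\sum_{o\in O'}\kappa_{io}\le|S|\sqrt{b|O'|}.$$

Hence $|O'|\le4b|S|^2/a^2$, which proves (4). It follows that $F(O)/F(S)=O(|O|/|S|)=O(\sqrt{|O|})$, and $|O|\le\min\{k,bm\}$. ∎

### A.2 Sampling and Rounding

Let $\mathcal P=\{x\in[0,1]^n:\|x\|_1\le k,\ \sum_i\ell_ix_i\le L\}$.

**Lemma 8 (Rounding).** *There is a constant $c_*>0$ with the following property. Given $\Gamma\ge1$ and a nonzero $x\in\mathcal P$ with $x^\top\kappa x\le\Gamma\|x\|_1$, one can find in polynomial time a feasible $S$ with $F(S)\ge c_*\|x\|_1/\Gamma$.*

*Proof.* Put $\xi=\|x\|_1$, $\rho=a/(2a+4)$ and $h=\lfloor\rho\xi/\Gamma\rfloor$. We take $c_*=a\rho/4$. If $h=0$, any single sentence suffices.

Otherwise, note that the sentences of length at most $2L/\xi$ carry at least half the mass of $x$. Restrict $x$ to them and normalize to obtain a distribution $\pi\le2x/\xi$. Draw $i_1,\dots,i_h$ independently from $\pi$, and let $S$ be the set drawn. It is feasible because $h\le\xi/2$. Also,

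$$F(S)\ge ah-\sum_{u<v}\big(a\mathbf 1[i_u=i_v]+\kappa_{i_ui_v}\big).$$

Each summand has mean at most $(2a+4\Gamma)/\xi\le(2a+4)\Gamma/\xi$. The right side therefore has mean at least $ah/2\ge c_*\xi/\Gamma$. The method of conditional expectations finds an outcome that is at least this good. ∎

*Proof of Theorem 2.* Let $O$ be optimal. By Lemma 7, the best feasible set of size at most $\lceil2Ak/(a\alpha)\rceil$ has ratio $\alpha$. This gives time $n^{O(1+k/\alpha)}$.

For the other time bound, put $\Gamma=c_*\alpha/(2A)$, which is at least $4A+1$ if $C$ is large. Put $p=4b\log(2n)/\Gamma^2$. We need time $n^{O(1+pk)}$, so full enumeration suffices if $p\ge1$.

Otherwise, include each member of $O$ in a set $Q$ independently with probability $p$, and let $\widehat d_j=p^{-1}\sum_{i\in Q}\kappa_{ij}$. Independent nonnegative variables $Y_i$ satisfy [17]

$$\Pr\Big[\sum Y_i\le\sum\mathbb EY_i-\Gamma\Big]\le\exp\Big(-\frac{\Gamma^2}{2\sum\mathbb EY_i^2}\Big).$$

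For $\widehat d_j$, Lemma 7 bounds the sum of second moments by $b/p$, so this probability is at most $(2n)^{-2}$. By a union bound and Markov's inequality, each of the following fails with probability at most $1/4$:

$$\sum_{i\in O}\kappa_{ij}\le\widehat d_j+\Gamma\ \text{ for all }j,\qquad\sum_{j\in O}\widehat d_j\le4A|O|,\qquad|Q|\le4pk.$$

So some $Q$ satisfies all three.

The algorithm enumerates all $Q\subseteq[n]$ with $|Q|\le4pk$. For each, it maximizes $\|x\|_1$ over $x\in\mathcal P$ subject to the linear constraints

$$(\kappa x)_j\le\widehat d_j+\Gamma\ \text{ for all }j,\qquad\sum_jx_j\widehat d_j\le4A\|x\|_1.$$

Every solution satisfies $x^\top\kappa x\le2\Gamma\|x\|_1$. The algorithm rounds each nonzero solution by Lemma 8 and keeps the best set. For the good $Q$, the indicator of $O$ is feasible. The output therefore has value at least $c_*|O|/(2\Gamma)\ge F(O)/\alpha$.

If all cosines are nonnegative, then $I+\kappa\succeq0$. We can maximize the concave function $b\sum_i x_i-x^\top(I+\kappa)x$ over $\mathcal P$ in polynomial time [14]. The indicator of $O$ has value at least $b|O|/2$. The maximizer thus satisfies $\|x\|_1\ge|O|/2$ and $x^\top\kappa x\le b\|x\|_1$, and Lemma 8 gives a constant ratio. ∎

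## B Analysis of the Hard Corpora

We use two Chernoff bounds for a binomial variable $Y$. If $\mathbb EY\le\nu$, then $\Pr[Y\ge2\nu]\le e^{-\nu/3}$. If $\mathbb EY\ge\nu$, then $\Pr[Y\le\nu/2]\le e^{-\nu/8}$.

The constant $C_1=C_1(B)$ comes from Lemma 9. Define $\theta$ by $(16\theta)^{\varepsilon/10}=2^{-7}$, and set

$$W=\frac{90B}{\varepsilon},\qquad\mu=\Big\lceil\frac{200\,bC_1}{\varepsilon\theta}\sqrt r\Big\rceil,\qquad N=\Big\lceil\frac{2\mu M}{q}\Big\rceil,\qquad N'=\Big\lceil\frac{240N}{\varepsilon}\Big\rceil.$$

Then $\mu\ge80/\varepsilon$ and $N\le3\mu M/q$. Since $r\le2k/M$, we can choose $C_0$ so large that (3) implies

$$r\ge\theta^{-2},\qquad\log k\le\frac{\varepsilon q}{160},\qquad72WBq^2\le\frac{\varepsilon M}5,\qquad2b(N+N')\le\frac{C_0\sqrt{kM}}q. \tag{5}$$

### B.1 Properties of the Random Groups

**Lemma 9 (Norm bound).** *For a sufficiently large $C_1=C_1(B)$, the construction aborts with probability at most $0.05$.*

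*Proof.* Except with probability $2ke^{-q/3}\le0.01$, every group has at most $2q$ clauses and every clause lies in at most $2qr$ groups. Condition on such clause sets. The nonzero entries of $H$ are independent signs, with at most $d_1=6qr$ in each row and $d_2=2Bqr$ in each column.

Any such matrix with $k$ rows satisfies $\mathbb E\|H\|=O(\sqrt{d_1}+\sqrt{d_2}+\sqrt{\log k})$, with an absolute constant [3, Theorem 3.1 and Corollary 3.2]. Here this is $O(\sqrt{Bqr})$, and Markov's inequality completes the proof. ∎

A *panel* is a set $R$ of $N$ groups. It is *covering* if fewer than $\varepsilon M/5$ clauses lie in fewer than $\mu$ of the sets $\mathcal C_j$, $j\in R$.

**Lemma 10 (Coverage).** *With probability at least $1-k^{-2}$, every panel is covering.*

*Proof.* Fix a panel $R$ and a set $Y$ of at least $\varepsilon M/5$ clauses. The count $\sum_{j\in R}|\mathcal C_j\cap Y|$ is binomial with mean $Nq|Y|/M\ge2\mu|Y|$. It is below $\mu|Y|$ with probability at most $e^{-\varepsilon Nq/40}$.

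By (5) and $M\le Nq/(2\mu)$, the number of pairs $(R,Y)$ is at most $k^N2^M\le e^{\varepsilon Nq/80}$. The total failure probability is at most $e^{-\varepsilon Nq/80}\le k^{-2}$. ∎

### B.2 Disagreements Do Not Cancel

Given a panel $R$ with labels $(\sigma_j)_{j\in R}$, call a group $i\notin R$ *quiet* if $|\mathcal C_i|\le2q$ and it has a label $\sigma$ with

$$\sum_{j\in R}|Z_{ij}(\sigma,\sigma_j)|\le2b\Lambda.$$

This event depends only on the clause sets and signs of group $i$ and of the panel, and on the panel's labels. It is defined whether or not the construction aborts.

**Lemma 11 (Quiet groups are rare).** *Suppose every assignment violates at least $\varepsilon M$ clauses. Fix a panel $R$ and condition on its clause sets and signs. Assume that it is covering and that $|\mathcal C_j|\le2q$ for all $j\in R$. For any fixed labels on $R$, each group outside $R$ is quiet with probability at most $2e^{-\varepsilon q/20}$, and these events are independent.*

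*Proof.* Independence follows from the construction. Fix $i\notin R$.

*Step 1: useful clauses.* For each variable $x$, let $R_x=\{j\in R:x\in X_j\}$. Let $\sigma^*(x)$ be a majority value among the $\sigma_j(x)$, $j\in R_x$, with ties broken arbitrarily. Call a clause *useful* if $\sigma^*$ violates it and each of its variables satisfies $\mu\le|R_x|\le W\mu$.

We have $\sum_x|R_x|\le6qN\le18\mu M$. So at most $18M/W$ variables have $|R_x|>W\mu$, and they occur in at most $\varepsilon M/5$ clauses. By coverage, fewer than $\varepsilon M/5$ clauses contain a variable with $|R_x|<\mu$. At least $3\varepsilon M/5$ clauses are therefore useful.

*Step 2: an ordered list of clauses in $\mathcal C_i$.* Put $h=\lceil\varepsilon q/5\rceil\le q$. We build a list of $h$ useful clauses of $\mathcal C_i$. At any time, let $U$ be the union of the sets $R_x$ over all variables $x$ of the clauses listed so far. Then $|U|\le3qW\mu$.

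Call $x$ *spoiled* if $|R_x\cap U|>\mu/4$. Since $\sum_x|R_x\cap U|\le6q|U|$, at most $72Wq^2$ variables are spoiled. By (5), at every time at least $2\varepsilon M/5$ useful clauses contain no spoiled variable.

Take the first such clause that has not yet been tested, and test whether it belongs to $\mathcal C_i$. If it does, append it to the list. We can continue until the list has $h$ clauses or $\lceil2\varepsilon M/5\rceil$ tests have been made. Each test succeeds with probability $q/M$, independently of the earlier ones. By the Chernoff bound, the list is completed except with probability $e^{-\varepsilon q/20}$.

Condition on any $\mathcal C_i$ of size at most $2q$ for which the list is completed. The signs of group $i$ remain independent and uniform. Write $U_u$ for the set $U$ after $u$ clauses have been listed.

*Step 3: a fixed label.* Fix a label $\sigma$ of group $i$. It satisfies the $u$th listed clause, while $\sigma^*$ does not. That clause therefore has a variable $x_u$ with $\sigma(x_u)\ne\sigma^*(x_u)$. Define

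$$D_u=\{j\in R_{x_u}\setminus U_{u-1}:\sigma_j(x_u)=\sigma^*(x_u)\}.$$

Then $|D_u|\ge\mu/2-\mu/4=\mu/4$. For $v<u$ we have $D_v\subseteq R_{x_v}\subseteq U_{u-1}$. It follows that the sets $D_u$ are disjoint and the variables $x_u$ are distinct. Moreover, for $j\in D_u$, the sum $Z_j:=Z_{ij}(\sigma,\sigma_j)$ contains the term $\langle g_{i,x_u},g_{j,x_u}\rangle$ and involves no $g_{i,x_v}$ with $v<u$.

Reveal all $g_{i,x}$ with $x\notin\{x_1,\dots,x_h\}$. Then reveal $g_{i,x_h},g_{i,x_{h-1}},\dots,g_{i,x_1}$, in this order. Just before $g_{i,x_u}$ is revealed, each $Z_j$ with $j\in D_u$ is a known number plus a sum of $r$ independent signs. The possible values of that sum are spaced two apart, and each has probability at most $r^{-1/2}$. Conditionally,

$$\Pr\big[|Z_j|\le\theta\sqrt r\big]\le\theta+r^{-1/2}\le2\theta.$$

Call $u$ *bad* if more than half of the $j\in D_u$ have $|Z_j|\le\theta\sqrt r$. By Markov's inequality, this has conditional probability at most $4\theta$. It is decided as soon as $g_{i,x_u}$ is revealed. Hence the probability that at least $h/2$ indices are bad is at most

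$$2^h(4\theta)^{h/2}=(16\theta)^{h/2}\le2^{-7q}.$$

If fewer are bad, then

$$\sum_{j\in R}|Z_j|\ge\frac h2\cdot\frac\mu8\cdot\theta\sqrt r\ge\frac{\varepsilon q\mu\theta\sqrt r}{80}\ge2.5\,b\Lambda.$$

*Step 4: all labels.* Group $i$ has at most $2^{6q}$ labels. It is therefore quiet with probability at most $e^{-\varepsilon q/20}+2^{-q}\le2e^{-\varepsilon q/20}$. ∎

*Proof of Theorem 3.* If the construction does not abort, each group has at most $2^{6q}$ labels. There are at most $3M$ variables, so the dimension is at most $6Mr+k\le13k$. Equations (1) and (2) give the rational Gram matrix within the stated time. By (1), the restrictions of a satisfying assignment give $k$ pairwise orthogonal vectors.

Now suppose every assignment violates at least $\varepsilon M$ clauses. For a labeled panel as in Lemma 11, the probability of at least $N'$ quiet groups is at most

$$(2ke^{-\varepsilon q/20})^{N'}\le e^{-\varepsilon qN'/40}\le e^{-6qN}.$$

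Take a union bound over the panel's labels, remove the conditioning, and then take a union bound over panels. This costs a factor of at most $(k2^{6q})^N\le e^{5qN}$. Together with Lemmas 9 and 10, this shows that with probability at least $0.9$, the construction does not abort and every labeled panel has fewer than $N'$ quiet groups.

On this event, let $O$ be lean. By (2), each group contributes at most $1+2A\le b$ members to $O$. By Lemma 7, at least half the members have absolute cosines with $O$ that sum to at most $2b$. We can therefore choose at least $|O|/(2b)$ such members from distinct groups.

If there were $N+N'$ of them, any $N$ would form a labeled panel. By (1), the other $N'$ groups would be quiet for it, which is impossible. Hence $|O|<2b(N+N')\le C_0\sqrt{kM}/q$. ∎

### B.3 From the Gap to the Lower Bounds

*Proof of Theorem 4.* Use the corpus of Theorem 3 with unit lengths and $L=k$. If some group has no label, the formula is unsatisfiable and we reject it at once.

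For any memberships and any profile in $\Delta_\delta^{K-1}$, a satisfiable formula gives $\max F\ge ak$. In the other case, Lemma 7 gives $\max F\le AC_0\sqrt{kM}/q$. Put $c_0=a/(AC_0)$. An algorithm with ratio

$$\alpha<c_0\,q\sqrt{k/M} \tag{6}$$

thus yields a test that accepts with probability at least $0.6$ in the first case and at most $0.1$ in the second. A constant number of repetitions gives bounded error. We now choose parameters for large $M$, taking $c$ sufficiently small.

(a) Take $q=\lfloor\sqrt M/C_0\rfloor$ and $k=2^{\lfloor q/C_0\rfloor}$. Then (3) holds, the corpus has size $k^{O(1)}$, and the right side of (6) is at least $c_0\sqrt k/(2C_0)$. A polynomial-time algorithm with ratio $c\sqrt k$ would solve 3SAT in time $2^{O(\sqrt M)}=2^{o(M_0)}$.

(b) The assumptions give $\log^2n/c^2\le E(k)\le k$, so $E(k)\to\infty$. Put $c_1=\min\{1/C_0,(c_0/20)^2\}$, and take the least $k$ with $c_1E(k)\ge M$. Regularity gives $c_1E/2\le M\le c_1E$. Let $q=\lfloor\frac18\log n\rfloor\ge\frac1{10}\log n$. For small $c$, we have $k2^{6q}\le n$ and

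$$k\ge E\ge C_0M,\qquad q\ge\frac{\log k}{10c}\ge C_0\log k,\qquad\sqrt M\ge\sqrt{\frac{c_1}2}\,\frac{\log n}c\ge C_0q.$$

So (3) holds. The right side of (6) is at least $c_0\alpha/(10\sqrt{c_1})\ge2\alpha$. The total time, including the search for $k$, is

$$n^{O(1)}e^{cE}\le2^{O(\sqrt M)}e^{2cM/c_1}.$$

For small $c$, this contradicts randomized Gap-ETH.

(c) Take $k=M^{\lceil1/\eta\rceil}$ and $q=\lceil C_0\log k\rceil$. Then (3) holds and the reduction takes polynomial time. The right side of (6) is at least $c_0k^{1/2-\eta/2}>k^{1/2-\eta}$. ∎

If the input must list vectors instead of a Gram matrix, round their coordinates to $O(\log k)$ bits. This changes every feasible value of $F$ by less than $1/k$, so the gaps persist.

*Proof of Corollary 5.* A uniform user gives every summary utility $1/K$. The controlled feedback then does not depend on the summary and can be simulated.

Since $\mathrm{OPT}\ge\lambda/K$, some $T=n^{O(1)}$ makes the error term at most half the main term. The best of the $T$ displayed sets then has expected value at least $2\,\mathrm{OPT}/(c\sqrt k)$. Its value never exceeds OPT, so it is at least $\mathrm{OPT}/(c\sqrt k)$ with probability at least $1/(c\sqrt k)$. Repeating the simulation $O(\sqrt k)$ times contradicts Theorem 4(a). ∎

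*Scope of the guarantees.* The results concern the selection objective $J$ in the worst case as $k$ grows. They are consistent with the surrogate-regret bound of [19] and make no claim about typical review data. The constants in the lower bounds are not optimized, and those in the upper bounds deteriorate as $\delta\to0$. Theorems 1–3 and Proposition 6 are unconditional. Theorem 4 and Corollary 5 depend on the stated complexity hypotheses.
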